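# The approximability of the coupling between matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coupling between two real square matrices is the inner product of their isometric projections on subspaces of dimension $k$. We study how well its maximum can be approximated in polynomial time. For traceless matrices of order $n$, and $k$ a fixed fraction of $n$, the best factor is of order $\log n$. A randomized algorithm achieves $O(\log n)$, and $o(\log n)$ is impossible unless 3-SAT formulas of length $s$ can be decided in time $s^{O((\log\log s)^3)}$. When $k$ is part of the input, a factor $n^c$ is NP-hard for some $c>0$. For matrices of spectral norm at most one and $k=n$, an additive error $\varepsilon n$ is NP-hard for some $\varepsilon>0$. The hard instances may have entries of both signs. Under the same hypothesis on 3-SAT, we also obtain the optimal logarithmic hardness of maximizing a quadratic form with zero diagonal over sign vectors.

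*AMS classification:* 15A60; 68Q17; 68W25; 90C26

*Keywords:* Optimization; Isometric projection; Approximation algorithm; Hardness of approximation; Graph matching

## 1. Introduction

Spectral methods compare undirected graphs through the eigenvectors of their adjacency matrices. To extend them to directed graphs, Fraikin, Nesterov and Van Dooren [8,9] introduced the problem

$$c_k(A,B)=\max\{\langle U^TAU,V^TBV\rangle : U^TU=V^TV=I_k\},\tag{1.1}$$

where $A$ and $B$ are real matrices of orders $m$ and $n$, and $m\ge n\ge k$. For symmetric matrices the eigenvalues give the answer. For general matrices they proposed a gradient method and an SVD iteration, and observed that the two often stop at different fixed points. This raises the question of how close to $c_k(A,B)$ any efficient method can get.

The closest earlier work is the recent preprint [19], which treats $k=m=n$. It proves that exact maximization is strongly NP-hard, and gives an algorithm that covers two thirds of the range between the minimum and the maximum. The minimum can be much larger than the maximum in absolute value, so this does not give an approximation factor for $c_k$.

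We use the following hypothesis, which holds if NP has no quasi-polynomial algorithms.

**(H)** 3-SAT formulas of length $s$ cannot be decided in time $s^{O((\log\log s)^3)}$.

For traceless $A$ and $B$ we prove four results.

- For $m\ge4$ and $k\ge2$, a randomized polynomial-time algorithm approximates (1.1) within a factor $O((n/k)^2\log m)$.
- For $m=n$ and $k=\lceil\alpha n\rceil$, with $0<\alpha\le1$ fixed, a factor $c\log n$ is impossible under (H), for some $c>0$. The algorithm is then optimal up to a constant.
- If $k$ is part of the input, a factor $n^c$ is NP-hard for some $c>0$.
- For $k=m=n$ and matrices of spectral norm at most one, an additive error $\varepsilon n$ is NP-hard for some $\varepsilon>0$. Hence the fraction two thirds of [19] cannot be brought arbitrarily close to one, unless P = NP.

The lower bounds apply in particular to any polynomial number of steps of the iterations of [8], from efficiently computed starting points.

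Section 2 discusses the measure of approximation and related work. Section 3 gives the algorithm. Section 4 proves a hardness result for sign vectors in a subspace. Section 5 encodes systems of matrix inequalities in a single coupling and deduces the lower bounds.

## 2. The relevance of approximating the coupling

We write $\langle X,Y\rangle=\operatorname{tr}X^TY$ and $\|X\|=\langle X,X\rangle^{1/2}$. The spectral and nuclear norms are $\|X\|_2$ and $\|X\|_*$. A *contraction* is a matrix with $\|X\|_2\le1$. The objective of (1.1) is $q(UV^T)$, where

$$q(X)=\langle A,XBX^T\rangle .\tag{2.2}$$

An algorithm *approximates within $\gamma$* if it returns isometries with coupling at least $c_k/\gamma$. Our lower bounds hold even for estimating the value $c_k$. For randomized algorithms, the complexity hypotheses are understood in their randomized form.

Some normalization is needed, since adding a multiple of the identity can shift the objective. For $k=n$ we have $c_n(A,B)=c_m(A,B\oplus0)$. Replacing $A$ and $B\oplus0$ by their traceless parts subtracts the constant $\operatorname{tr}A\operatorname{tr}B/m$, which is the mean coupling of random isometries. Thus, for $k=n$, the traceless case measures the *gain over a random projection* for arbitrary matrices. For $k<n$ tracelessness is a restriction, satisfied by every weighted graph without loops.

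Nemirovski [13] and So [16] studied semidefinite relaxations of quadratic maximization over contractions, with a logarithmic factor in [16]. Section 3 uses their rounding method. Our addition is the passage from contractions to isometries.

The lower bound is related to two classical problems. One is to maximize the squared Euclidean norm over a symmetric polytope with $N$ facets. The other, Max-QP, is to maximize a quadratic form with zero diagonal over $\{\pm1\}^N$. Both can be approximated within $O(\log N)$ [7,14]. The strongest earlier lower bounds known to us, under hypotheses like (H), are $(\log N)^\gamma$ for a small $\gamma>0$ [3,18].

We obtain the exponent one. The reduction uses Khot's smooth parallel repetition [11], and imposes consistency by linear equations as in [6,10]. The additional ingredient is Lemma 4, which makes a polylogarithmic number of repetitions sufficient.

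## 3. A rounding method and its guarantee

### 3.1. Recollection of some properties

A traceless real matrix $M$ of order $m$ has zero diagonal in some orthonormal basis. Indeed, there is a unit vector $x$ with $x^TMx=0$, and one continues in $x^\perp$. If $P$ projects on $r$ vectors of this basis chosen uniformly at random, then

$$\mathbb E\,PMP=\frac{r(r-1)}{m(m-1)}\,M.\tag{3.3}$$

If $X$ is a centered Gaussian $m\times m$ matrix with $\mathbb EXX^T=\mathbb EX^TX=I$, then by [17]

$$\Pr(\|X\|_2\ge\tau)\le2m\,e^{-\tau^2/2}.\tag{3.4}$$

We describe the algorithm in exact arithmetic. With rational input, its semidefinite program, factorizations and samples can be computed to $b$ bits in time polynomial in $b$ and the input size.

### 3.2. From contractions to orthogonal matrices

In this subsection $A$ and $B$ are traceless of order $m\ge4$. Let $A_s,B_s$ be their symmetric parts and put $\sigma=\|A_s\|_*\|B_s\|_*/m$.

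**Lemma 1.** *One can sample an orthogonal $Q$ with $\mathbb Eq(Q)\ge\sigma/4$.*

**Proof.** Let $a_i$ and $b_i$ be the eigenvalues of $A_s$ and $B_s$ in decreasing order. Let $Q$ map the $i$th eigenvector of $B_s$ to that of $A_s$, with independent random signs. Then

$$\mathbb Eq(Q)=\sum_ia_ib_i=\frac1m\sum_{i<j}(a_i-a_j)(b_i-b_j),$$

and all terms of the last sum are nonnegative.

Let $i_0$ and $j_0$ be the numbers of positive $a_i$ and positive $b_j$. By symmetry we may assume $i_0\le j_0$. For $i\le i_0$ and $j>j_0$, the term is at least $a_i|b_j|$. These products sum to $\|A_s\|_*\|B_s\|_*/4$. □

**Lemma 2.** *Given a contraction $Z$, one can sample an orthogonal $Q$ with $\mathbb Eq(Q)\ge\kappa q(Z)-3\sigma$, where $\kappa\ge1/10$ depends only on $m$.*

**Proof.** Put $r=\lfloor m/2\rfloor$ and take $P$ as in (3.3) for $M=A$. Then $\mathbb Eq(PZ)=\kappa q(Z)$, with $\kappa=r(r-1)/(m(m-1))\ge1/10$.

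Fix $P$ and write $PZ=U\Sigma V^T$, where $U,V$ are $m\times r$ isometries. Since $m\ge2r$, the contraction $\Sigma$ is the leading block $O_{11}$ of an orthogonal matrix $O$ of order $m$. With independent Haar matrices $W_1,W_2\in O(m-r)$, set

$$Q=[\,U\ \ U_\perp W_1]\;O\;[\,V\ \ V_\perp W_2]^T .$$

Averaging over $W_1$ and $W_2$ gives

$$\mathbb Eq(Q)=q(PZ)+b\langle U^TAU,O_{12}O_{12}^T\rangle+a\langle V^TBV,O_{21}^TO_{21}\rangle+ab\|O_{22}\|^2,$$

where $a=\operatorname{tr}(U_\perp^TAU_\perp)/(m-r)$ and $b=\operatorname{tr}(V_\perp^TBV_\perp)/(m-r)$. Tracelessness gives $|a|\le\|A_s\|_*/m$ and $|b|\le\|B_s\|_*/m$. Hence each of the last three terms is at most $\sigma$ in absolute value. □

The two lemmas give $\sigma\le4c_m$ and, by homogeneity,

$$q(X)\le130\,c_m\|X\|_2^2\quad\text{for all }X.\tag{3.5}$$

### 3.3. The algorithm

**Theorem 1.** *Let $A,B$ be traceless, with $m\ge n\ge k\ge2$ and $m\ge4$. A randomized polynomial-time algorithm approximates (1.1) within $O((n/k)^2\log m)$ with probability at least $2/3$.*

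**Proof.** First let $k=m=n$. Maximize $\mathbb Eq(X)$ over centered Gaussian matrices with $\mathbb EXX^T=\mathbb EX^TX=I$. This is a semidefinite program in the covariance of $X$. Its value is at least $c_m$, because a standard Gaussian multiple of an orthogonal matrix is feasible.

Sample an optimal $X$ and put $\tau^2=20\ln m$. Let $Z=X/\tau$ if $\|X\|_2\le\tau$, and $Z=0$ otherwise. By (3.4),

$$\mathbb E\big[\|X\|_2^2\,;\ \|X\|_2>\tau\big]\le2m(\tau^2+2)e^{-\tau^2/2}\le\frac1{260}.$$

With (3.5), this gives $\mathbb Eq(Z)\ge c_m/(2\tau^2)$.

With probability $1/13$ apply Lemma 2 to $Z$, and otherwise use Lemma 1. The terms in $\sigma$ cancel, and

$$\mathbb Eq(Q)\ge\frac{c_m}{260\,\tau^2}.$$

In the general case, apply this to $A$ and $B\oplus0$, and let $U$ consist of the first $n$ columns of $Q$. Take $P$ of rank $k$ as in (3.3) for $M=B$. Then $UP$ is a partial isometry of rank $k$, and

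$$\mathbb Eq(UP)=\frac{k(k-1)}{n(n-1)}\,\mathbb Eq(Q).$$

By (3.5), $c_k(A,B)\le130\,c_m(A,B\oplus0)$. The mean value of the output is therefore at least $c_k/\gamma$, with $\gamma=O((n/k)^2\log m)$.

The value never exceeds $c_k$, so it is at least $c_k/(2\gamma)$ with probability at least $1/(2\gamma)$. We keep the best of $O(\gamma)$ runs. □

## 4. Sign vectors in a subspace

Throughout this section $K=2^\ell$, with $\ell\ge1$.

### 4.1. Two estimates

For a vector $f\ne0$, its *head* is obtained by keeping the entries with $f(a)^2\ge\|f\|^2/K$ and setting the others to zero. It has at most $K$ nonzero entries. The first lemma uses the fourth moment method [5].

**Lemma 3.** *For $R\ge2K$ one can construct, in time $2^KR^{O(1)}$, a list $\mathcal S$ of vectors in $\{\pm1\}^R$ with the following properties, for every $f\in\mathbb R^R$ with head $h$.*

1. *The mean of $\langle w,f\rangle^2$ over $w\in\mathcal S$ is $\|f\|^2$.*
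2. *If $\|h\|\le\|f\|/4$, then $\max_{w\in\mathcal S}\langle w,f\rangle\ge\sqrt K\,\|f\|/5$.*

**Proof.** Let the pairs $(\phi(a),\epsilon_a)$, $1\le a\le R$, be four-wise independent and uniform on $\{1,\dots,K\}\times\{\pm1\}$. Polynomials of degree at most three over a field of characteristic two give such a sample space of size at most $(2R)^4$. List the vectors $w_a=\eta_{\phi(a)}\epsilon_a$ for all sample points and all $\eta\in\{\pm1\}^K$. The first property follows from pairwise independence.

Put $\xi_j(f)=\sum_{\phi(a)=j}\epsilon_af(a)$. Choosing $\eta$ optimally gives

$$\max_w\langle w,f\rangle\ge\sum_{j=1}^K\mathbb E|\xi_j(f)|.$$

For $f'=f-h$ we have $\mathbb E\xi_j(f')^2=\|f'\|^2/K$ and

$$\mathbb E\xi_j(f')^4\le\frac{3\|f'\|^4}{K^2}+\frac{\|f'\|_\infty^2\|f'\|^2}{K}\le\frac{4\|f\|^4}{K^2}.$$

Hölder's inequality gives $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}$. Since $\|f'\|^2\ge\frac{15}{16}\|f\|^2$, we get $\mathbb E|\xi_j(f')|\ge0.45\|f\|/\sqrt K$. Also $\mathbb E|\xi_j(h)|\le\|h\|/\sqrt K\le0.25\|f\|/\sqrt K$. Subtracting and summing over $j$ proves the second property. □

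Let $T_\rho$ be the matrix indexed by $\{1,\dots,7\}^t$ with entries $\rho^{\,d(a,b)}$, where $d$ is the Hamming distance. Its spectral norm is $(1+6\rho)^t$. On sparse vectors it satisfies a much better bound, of hypercontractive type.

**Lemma 4.** *Let $0<\gamma\le1$ and $0\le\rho\le\gamma/100$. For every vector $h$,*

$$\|T_\rho h\|^2\le(1+150\rho^2/\gamma)^t\,|\operatorname{supp}h|^\gamma\,\|h\|^2 .$$

**Proof.** Put $\beta=1+150\rho^2/\gamma$, and let $T$ be the matrix for $t=1$. Write $x\in\mathbb R^7$ as $\xi e_1+x'$, with $x'\perp e_1$ and $\|x'\|=\eta$. The off-diagonal entries of $T^2$ equal $2\rho+5\rho^2$, so

$$\|Tx\|^2\le(1+6\rho^2)\xi^2+12\rho|\xi|\eta+(1+13\rho)\eta^2\le\beta\xi^2+2^\gamma\eta^2.\tag{4.6}$$

The last step uses $12\rho|\xi|\eta\le144\rho^2\xi^2/\gamma+\gamma\eta^2/4$ and $1+\gamma/2\le2^\gamma$.

We now use induction on $t$, the case $t=0$ being trivial. Split $h$ into $h_1,\dots,h_7$ according to the first coordinate, numbered so that $h_1$ has the largest support. Each of the others has at most half as many nonzero entries as $h$. Applying (4.6) at each value of the remaining coordinates gives

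$$\|T^{\otimes t}h\|^2\le\beta\|T^{\otimes(t-1)}h_1\|^2+2^\gamma\sum_{a>1}\|T^{\otimes(t-1)}h_a\|^2 .$$

The induction hypothesis finishes the proof, because halving the support cancels the factor $2^\gamma$. □

### 4.2. The reduction

Consider a formula whose clauses have three distinct variables. In its *clause–variable game*, one player receives a uniformly random clause and answers with one of its seven satisfying assignments. The other receives a random variable of that clause and answers with a bit. They win if the answers agree.

By the PCP theorem [4] and the parallel repetition theorem [15], there are a constant $\delta>0$ and a polynomial-time reduction from 3-SAT with the following property. Satisfiable inputs give satisfiable formulas. Unsatisfiable inputs give formulas for which $r$ parallel copies of the game are won with probability at most $(1-\delta)^r$, for every $r$.

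**Theorem 2.** *From a 3-SAT formula of length $s$ one can compute, in time $2^{O(K)}s^{O(\log^3K)}$, a rational subspace $\mathcal V\subset\mathbb R^N$ with the following property. If the formula is satisfiable, $\mathcal V$ contains a vector of $\{\pm1\}^N$. Otherwise*

$$\|y\|^2\le\frac{27N}{K}\|y\|_\infty^2\quad\text{for all }y\in\mathcal V.\tag{4.7}$$

**Proof.** Apply the reduction above. Fix an integer $\kappa_1$ with $e^{-\delta\kappa_1}\le1/24$, and put

$$\kappa_2=150\cdot32^2\kappa_1,\qquad t=\kappa_1\kappa_2\ell^3,\qquad\rho=\frac1{\kappa_2\ell^2}.$$

*The game.* Choose a uniformly random $t$-tuple $u$ of clauses. Obtain $v$ by replacing each clause, independently with probability $\rho$, by a random one of its variables. An answer $a\in\{1,\dots,7\}^t$ to $u$ determines an answer $\pi_{uv}(a)$ to $v$. The players win if the second player gives this answer.

Condition on the set of replaced positions and on the clauses in the other positions. What remains is a parallel repetition of the clause–variable game. For an unsatisfiable input, the winning probability is therefore at most

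$$(1-\delta\rho)^t\le24^{-\ell}\le\frac1{3K^3}.\tag{4.8}$$

*The subspace.* Consider families of real vectors $f_u$ and $g_v$, indexed by the answers to $u$ and to $v$, such that

$$g_v(b)=\sum_{a:\ \pi_{uv}(a)=b}f_u(a)$$

for every possible pair $(u,v)$ and every $b$. Pad $g_v$ with zeros to length $7^t$, and take $\mathcal S$ from Lemma 3 with $R=7^t$.

To each family associate the vector $y$ listing all numbers $\langle w,f_u\rangle$ and $\langle w,g_v\rangle$, for $w\in\mathcal S$. Each number of the first kind is repeated $K4^t$ times. These vectors form $\mathcal V$, and the time bound is clear.

There are at most $4^t$ times as many questions $v$ as questions $u$. So the coordinates of the second kind form a fraction at most $1/K$ of all coordinates.

A satisfying assignment gives a family of standard basis vectors, and then $y\in\{\pm1\}^N$.

*The unsatisfiable case.* Let $y\in\mathcal V$ with $\|y\|_\infty\le1$. By Lemma 3, all $f_u$ and $g_v$ have norm at most one, and

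$$\|y\|^2/N\le\mathbb E_u\|f_u\|^2+1/K.\tag{4.9}$$

Call $u$ *large* if $\|f_u\|^2>25/K$. Fix a large $u$ and let $h$ be the head of $f_u$. Lemma 3 shows that $\|h\|>\|f_u\|/4$.

Define the symmetric matrix $M(a,b)=\Pr_v[\pi_{uv}(a)=\pi_{uv}(b)]$. It has unit diagonal. Two answers can have the same image only if every position where they differ is replaced, so $M(a,b)\le\rho^{\,d(a,b)}$. Hence $0\le M-I\le\frac1{32}T_{32\rho}$ entrywise. Lemma 4 with $\gamma=1/\ell$, applied to $|h|$, gives

$$\|(M-I)h\|\le\frac{\sqrt{2e}}{32}\|h\|\le\frac18\|h\|.$$

Consequently

$$\mathbb E_v\sum_ah(a)\,g_v(\pi_{uv}(a))=\langle h,Mf_u\rangle\ge\|h\|^2-\tfrac18\|h\|\|f_u\|\ge\tfrac12\|h\|^2.\tag{4.10}$$

Let the first player answer a large $u$ with a uniformly random element of $\operatorname{supp}h$. Let the second player answer $v$ with $b$ with probability at least $g_v(b)^2$, which is possible since $\|g_v\|\le1$. By (4.10) and the Cauchy–Schwarz inequality, on a large $u$ they win with probability at least

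$$\frac1K\,\mathbb E_v\sum_{a\in\operatorname{supp}h}g_v(\pi_{uv}(a))^2\ge\frac{\|h\|^2}{4K}>\frac1{3K^2}.$$

By (4.8), the fraction of large $u$ is at most $1/K$. Thus $\mathbb E_u\|f_u\|^2\le26/K$, and (4.9) gives (4.7). □

Take for $K$ the least power of two above $\log s\,(\log\log s)^3$. The running time is then $2^{O(K)}=s^{O((\log\log s)^3)}$, and

$$K=\Omega(\log N).\tag{4.11}$$

So, under (H), the maximum of $\|y\|^2$ on the polytope $\mathcal V\cap[-1,1]^N$ cannot be approximated within $c\log N$ for some $c>0$.

**Corollary 5.** *Under (H), Max-QP in $n$ variables cannot be approximated in polynomial time within $c\log n$, for some $c>0$.*

**Proof.** Let $P$ be the orthogonal projector on $\mathcal V^\perp$, and consider $\psi(y)=\|y\|^2-N\|Py\|^2$ on $[-1,1]^N$. In the satisfiable case, $\psi=N$ at a sign vector. In the other case, $\psi(y)\ge0$ forces $\|Py\|\le1$, and (4.7) applied to $y-Py$ gives $\psi(y)\le108N/K+1$.

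Replace each $y_i$ by the mean of $N^2$ sign variables, and delete the diagonal of the resulting form. The deletion changes each value by at most one. The gap is still $\Omega(K)$, and $n=N^3$. □

## 5. Computational hardness of the coupling

### 5.1. Encoding matrix inequalities

For even $d$, put $J=\begin{bmatrix}0&-I\\I&0\end{bmatrix}$ and let $\mathcal C_d$ be the set of real $d\times d$ matrices commuting with $J$. We identify it with the complex matrices of order $d/2$. The real form of a complex matrix has the same spectral norm, twice the rank and twice the squared Frobenius norm. All norms and ranks below refer to the real form.

Fix integers $\mu$ and $\nu$, and consider the expressions

$$\mathcal L_i=\sum_{j=1}^{\nu}F_{ij}Z_jG_{ji},\qquad1\le i\le\mu,$$

in variables $Z_j\in\mathcal C_d$. The coefficients are rational matrices in $\mathcal C_d$ of spectral norm at most $\Lambda$, where $\Lambda\ge2$. The next lemma turns the maximization of $\|Z_\nu\|^2$, subject to $\|\mathcal L_i\|_2\le1$ for all $i$, into a coupling problem.

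**Lemma 6.** *For rational $0<\varepsilon\le1/2$ one can construct traceless rational matrices $A,B$ of order $n\ge d/\varepsilon$. The quantities $n/d$, $\|A\|_2$ and $\|B\|_2$ are at most $(\Lambda/\varepsilon)^{O(1)}$, and the time is polynomial in $\Lambda/\varepsilon$ and the input size. For every $k\le n$:*

1. *If all $Z_j$ and all $\mathcal L_i$ are contractions and $k\ge\mu^2\sum_j\operatorname{rank}Z_j$, then $c_k(A,B)\ge\|Z_\nu\|^2-\varepsilon d$.*
2. *There exist $Z_1,\dots,Z_\nu$ such that $c_k(A,B)\le\|Z_\nu\|^2+\varepsilon d$ and each $\mathcal L_i$ is within Frobenius distance $\varepsilon\sqrt d$ of a real contraction of rank at most $k$.*

**Proof.** Implicit constants depend only on $\mu$ and $\nu$. We use three parameters $1/\theta$, $R$ and $p/d$. They are chosen in this order as sufficiently large fixed powers of $\lceil\Lambda/\varepsilon\rceil$.

*Step 1: a single inequality.* Add a slack variable in $\mathcal C_d$ for each ordered pair $(i,i')$ with $i\ne i'$. Let $Z$ be the block diagonal matrix of all $L=\nu+\mu(\mu-1)$ variables, ordered so that $Z_\nu$ comes last.

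Extend the block matrices $F=(F_{ij})$ and $G=(G_{ji})$ by giving the variable of $(i,i')$ an identity block in row $i$ of $F$ and in column $i'$ of $G$. The diagonal blocks of $FZG$ are then the $\mathcal L_i$, and the slack variables can be chosen to cancel all other blocks. Both $\|F\|_2$ and $\|G\|_2$ are $O(\Lambda)$.

*Step 2: a coupling that selects block diagonal matrices.* For $1\le i,j\le L$, put

$$x_i=R^{2i-1},\quad z_j=R^{-2j},\quad z_j'=R^{2j},\quad x_i'=\begin{cases}R^{-2i-1},&i<L,\\-R^{-2L},&i=L.\end{cases}$$

Let $\hat A$ and $\hat B$ be block diagonal, with blocks $\hat A_0=-RI_{\mu d}$, $\hat B_0=RI_{\mu d}$ and

$$\hat A_i=-(x_i+x_i')I-(x_i-x_i')J,\qquad\hat B_j=\tfrac12(z_j+z_j')I+\tfrac12(z_j-z_j')J.$$

Every $d\times d$ matrix $Y_{ij}$ is the orthogonal sum of a part $Y^+_{ij}$ commuting with $J$ and a part $Y^-_{ij}$ anticommuting with $J$. Since $\langle J,Y_{ij}JY_{ij}^T\rangle=\|Y_{ij}^+\|^2-\|Y_{ij}^-\|^2$, we have

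$$\langle\hat A_i,Y_{ij}\hat B_jY_{ij}^T\rangle=-(x_iz_j+x_i'z_j')\|Y^+_{ij}\|^2-(x_iz_j'+x_i'z_j)\|Y^-_{ij}\|^2 .$$

The coefficient of $\|Y^+_{ii}\|^2$ is $-2/R$ for $i<L$, and $1-1/R$ for $i=L$. All other coefficients are at most $-R/2$. The same bound holds for the coefficient of $\|Y_{ij}\|^2$ when $i=0$ or $j=0$.

Write a full matrix $Y$ as $(0\oplus Z)+W$, where $Z$ consists of the parts $Y_{ii}^+$ with $i\ge1$. Then

$$\langle\hat A,Y\hat BY^T\rangle\le\|Z_\nu\|^2-\tfrac R2\|W\|^2,\tag{5.12}$$

while for $W=0$,

$$\langle\hat A,Y\hat BY^T\rangle\ge\|Z_\nu\|^2-\tfrac2R\|Z\|^2.\tag{5.13}$$

*Step 3: a congruence.* Put

$$C=\begin{bmatrix}I&F\\0&\theta I\end{bmatrix},\quad D=\begin{bmatrix}I&0\\G&\theta I\end{bmatrix},\quad A'=C^{-T}\hat AC^{-1},\quad B'=D^{-1}\hat BD^{-T}.$$

These matrices have order $n'=(\mu+L)d$. For $X=CYD$ we have

$$q'(X):=\langle A',XB'X^T\rangle=\langle\hat A,Y\hat BY^T\rangle .$$

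Moreover,

$$C(0\oplus Z)D=\begin{bmatrix}FZG&\theta FZ\\\theta ZG&\theta^2Z\end{bmatrix}.\tag{5.14}$$

Take $Z_j$ as in the first statement, and choose the slack variables as in Step 1. Then $\|Z\|_2=O(\Lambda^2)$ and $\operatorname{rank}Z\le\mu^2\sum_j\operatorname{rank}Z_j\le k$. The matrix (5.14) has spectral norm at most $1+O(\theta\Lambda^3)$. After rescaling it, (5.13) gives a contraction $X$ of rank at most $k$ with

$$q'(X)\ge\|Z_\nu\|^2-\varepsilon d/2.$$

Conversely, let $X$ be a contraction of rank at most $k$ with $q'(X)\ge0$. Decompose $Y=C^{-1}XD^{-1}$ as in Step 2. Since $\|Y\|_2=O(\Lambda^2/\theta^2)$, inequality (5.12) gives

$$q'(X)\le\|Z_\nu\|^2,\qquad\|W\|^2=O\big(\Lambda^4d/(\theta^4R)\big).$$

By (5.14), the leading block of $X$ differs from $FZG$ by $O(\Lambda^2)\|W\|\le\varepsilon\sqrt d$ in Frobenius norm. Its diagonal blocks are the contractions required in the second statement. If $q'(X)<0$, the same conclusions hold with all variables and all these contractions equal to zero.

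*Step 4: padding.* Let $\alpha=\operatorname{tr}A'/p$ and $\beta=\operatorname{tr}B'/p$, with $p\ge2n'$. The matrices

$$A=A'\oplus(-\alpha I_p),\qquad B=B'\oplus(-\beta I_p)$$

are traceless. For a contraction $T$ partitioned accordingly,

$$q(T)-q'(T_{11})=-\beta\langle A',T_{12}T_{12}^T\rangle-\alpha\langle B',T_{21}^TT_{21}\rangle+\alpha\beta\|T_{22}\|^2 .$$

The absolute value of this difference is at most $3\|A'\|_*\|B'\|_*/p\le\varepsilon d/2$.

The block $T_{11}$ of a partial isometry of rank $k$ is a contraction of rank at most $k$. This proves the second statement.

For the first, we check that every contraction $X$ of order $n'$ and rank at most $k$ occurs as such a block. If $k\le p$, write $X=U_0V_0^T$ with contractions $U_0,V_0$ having $k$ columns. Complete them to isometries with the rows of $(I-U_0^TU_0)^{1/2}$ and $(I-V_0^TV_0)^{1/2}$. If $k>p$, take an orthogonal matrix of order $2n'$ with leading block $X$, and form its direct sum with $I_{k-2n'}$ and a zero block. □

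### 5.2. Approximation factors

Let $P$ be a rational $N\times N$ matrix with entries in $[-1,1]$, where $N$ is large. Let $E$ be a diagonal 0–1 matrix, $\Delta=\operatorname{diag}(1,\dots,N)$, and $\mathbf 1$ the vector of ones. Apply Lemma 6 with $d=2N$, $\varepsilon=N^{-10}$ and $\lambda=N^{10}$ to the five expressions

$$Z_1,\quad\lambda(Z_1-Z_2),\quad\lambda(\Delta Z_1-Z_2\Delta),\quad\lambda PZ_1\mathbf 1\mathbf 1^T,\quad\lambda(EZ_1-Z_3).$$

The resulting matrices $A,B$ have order $n$ with $N^{11}\le n\le N^{O(1)}$.

**Lemma 7.** *For every $k\le n$:*

1. *If $y\in[-1,1]^N$, $Py=0$ and $k\ge150|\operatorname{supp}y|$, then $c_k\ge2\|Ey\|^2-N^{-2}$.*
2. *There is $y\in\mathbb C^N$ with $\|y\|_\infty\le2$, $\|Py\|\le N^{-2}$ and $c_k\le2\|Ey\|^2+N^{-2}$. At most $k$ of its entries exceed $N^{-2}$ in modulus.*

**Proof.** For the first statement, take $Z_1=Z_2=\operatorname{diag}(y)$ and $Z_3=EZ_1$.

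For the second, Lemma 6 gives variables for which all five expressions have spectral norm at most $2$. Let $y$ be the diagonal of the complex matrix $Z_1$, so that $\|y\|_\infty\le2$. The second and third expressions give $\|\Delta Z_1-Z_1\Delta\|_2\le4N/\lambda$. Hence

$$\|Z_1-\operatorname{diag}(y)\|=O(N^{3/2}/\lambda).$$

The last two expressions now give $\|Py\|=O(N^{7/2}/\lambda)$ and $\|Z_3\|^2\le2\|Ey\|^2+O(N^2/\lambda)$. Finally, $\operatorname{diag}(y)$ is within $N^{-2}$ of a matrix of rank at most $k$. So at most $k$ of its singular values exceed $N^{-2}$. □

**Theorem 3.** *Fix a rational $0<\alpha\le1$, and consider (1.1) for traceless rational matrices with $m=n$ and $k=\lceil\alpha n\rceil$. Under (H), no polynomial-time algorithm approximates it within $c\log n$, for some absolute $c>0$. Every constant factor is NP-hard.*

**Proof.** Take $\mathcal V$ from Theorem 2. Let $P$ be the orthogonal projector on $\mathcal V^\perp$ and let $E=I$. For large $N$ we have $k\ge150N$, so in the satisfiable case $c_k\ge2N-1$.

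In the unsatisfiable case, take $y$ from Lemma 7. The real and imaginary parts of $y-Py$ lie in $\mathcal V$ and have entries bounded by $3$. By (4.7), $\|y\|^2=O(N/K)$, and hence $c_k=O(N/K)$.

The gap is $\Omega(K)$. With the choice leading to (4.11), it is $\Omega(\log n)$, and the reduction takes time $s^{O((\log\log s)^3)}$. With $K$ constant, the reduction takes polynomial time. □

For smaller $k$, the rank constraint encodes sparsity. We use the following result from [2]. For every constant $\gamma$, it is NP-hard to distinguish set systems with an exact cover by $r$ sets from those with no cover by at most $\gamma r$ sets.

**Theorem 4.** *For traceless rational matrices with $m=n$, and $k$ part of the input, it is NP-hard to approximate (1.1) within $n^c$, for some absolute $c>0$.*

**Proof.** Take $\gamma=300$ and $k=150(r+1)$. Introduce a coordinate $y_S$ for each set $S$, and one more coordinate $y_0$. For each element $e$, give $P$ the row expressing

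$$\sum_{S\ni e}y_S-y_0=0.$$

Pad $P$ with zeros to a square matrix, and let $E$ select $y_0$.

An exact cover by $r$ sets gives $c_k\ge1$ by Lemma 7. In the other case, take $y$ from that lemma. The sets with $|y_S|>N^{-2}$ number at most $k\le300r$, so they miss some element. The row of that element gives $|y_0|\le2/N$, and so $c_k\le9/N^2$. Since $n\le N^{O(1)}$, the theorem follows. □

### 5.3. Additive approximation

To keep the spectral norms bounded, we replace $\Delta$ by two unitary matrices. We need two known results.

The first concerns systems of equations $\pm y_a\pm y_b\pm y_c\pm y_e=0$ in sign variables, each variable occurring at least once and a bounded number of times. For some $\delta'>0$, it is NP-hard to distinguish solvable systems from those in which every assignment violates a fraction $\delta'$ of the equations. This is the gap version of 2-out-of-4-SAT in [1].

The second is a consequence of Selberg's theorem [12]. Let $u_1=\begin{bmatrix}1&1\\0&1\end{bmatrix}$ and $u_2=u_1^T$. In every unitary representation $\pi$ of $SL_2(\mathbb F_p)$, with $p$ prime, the distance from a vector $\xi$ to the fixed subspace is $O(\max_i\|\pi(u_i)\xi-\xi\|)$. The constant is absolute.

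**Theorem 5.** *There is $\varepsilon_0>0$ such that it is NP-hard to compute $c_n(A,B)$ within an additive error $\varepsilon_0n$, for traceless rational contractions $A,B$ of order $n$. Hence it is NP-hard to cover a fraction $1-\varepsilon_0/2$ of the range of the coupling.*

**Proof.** Take a system in $N$ variables, and a prime $p$ with $2N+3\le p\le4N+6$. The principal series of $SL_2(\mathbb F_p)$ contains $(p-3)/2$ inequivalent irreducible representations of dimension $p+1$, given by explicit monomial matrices. Let $U_1,U_2$ represent $u_1,u_2$ in the direct sum of $N$ of them.

By Schur's lemma, the common commutant of $U_1,U_2$ consists of the matrices $\operatorname{diag}(y)\otimes I_{p+1}$. Applying Selberg's bound to conjugation shows that every complex $Z$ is within Frobenius distance $O(\max_i\|U_iZ-ZU_i\|)$ of such a matrix.

Color the equations with a bounded number of colors, so that equations of one color share no variable. For a given color, let $F_j$ be the partial permutation matrix selecting the $j$th variable of each equation, and let $D_j$ be the diagonal matrix of its signs. Tensor both with $I_{p+1}$.

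Let $\lambda$ be a large constant. Apply Lemma 6, with $d=2N(p+1)$ and $\varepsilon=1/\lambda$, to

$$Z_1,\qquad\lambda(Z_1-Z_j)\ \ (j=2,3,4),\qquad\lambda(U_iZ_1-Z_2U_i)\ \ (i=1,2),$$

and, for each color, to $\lambda\sum_{j=1}^4D_jF_jZ_jF_j^T$. Here the $U_i$ are replaced by rational block diagonal approximations with spectral error at most $1/\lambda$. We obtain $n=O(d)$ and $\|A\|_2,\|B\|_2=O(1)$.

If $y$ solves the system, the choice $Z_j=\operatorname{diag}(y)\otimes I$ gives $c_n\ge(1-1/\lambda)d$.

Conversely, suppose that $c_n\ge(1-2/\lambda)d$. By Lemma 6 and the bound above, all four $Z_j$ are within $O(\sqrt d/\lambda)$ of one matrix $\operatorname{diag}(y)\otimes I$. Since $Z_1$ is equally close to a contraction, we may assume $|y_a|\le1$ for all $a$. The mean of $|y_a|^2$ is $1-O(1/\lambda)$, and the mean squared residual of the equations is $O(1/\lambda^2)$.

Round $y_a$ to the sign of $\operatorname{Re}(e^{i\omega}y_a)$, with one uniformly random angle $\omega$. Four unit complex numbers with sum zero form two antipodal pairs. So an equation solved exactly by unit numbers remains solved almost surely. By compactness, the probability of violating an equation tends to zero as its residual tends to zero and its four moduli tend to one.

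Markov's inequality and bounded occurrence now show that, for a large enough constant $\lambda$, the expected fraction of violated equations is below $\delta'$. The system is therefore solvable.

The gap is $d/\lambda=\Omega(n)$, and dividing $A$ and $B$ by a constant makes them contractions. The last statement follows because the range then has length at most $2n$. □

## 6. Conclusion

The coupling of symmetric matrices is an eigenvalue problem. Without symmetry, a single pair of matrices can encode a system of matrix inequalities. For traceless matrices of order $n$ and $k$ proportional to $n$, this fixes the best polynomial-time approximation factor at $\Theta(\log n)$ under (H). For unrestricted $k$ the factor is polynomial in $n$ unless P = NP, but our upper and lower exponents do not match.

Two further questions remain open here. We have not derived the logarithmic lower bound from P ≠ NP alone. Also, our instances use signed weights, so they leave open whether adjacency matrices of unweighted directed graphs allow a better factor.

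## References

[1] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, P. Shor, The power of unentanglement, Theory Comput. 5 (2009) 1–42.

[2] S. Arora, L. Babai, J. Stern, Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, J. Comput. System Sci. 54 (1997) 317–331.

[3] S. Arora, E. Berger, E. Hazan, G. Kindler, M. Safra, On non-approximability for quadratic programs, in: Proc. FOCS, 2005, pp. 206–215.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[5] B. Berger, The fourth moment method, SIAM J. Comput. 26 (1997) 1188–1207.

[6] J. Briët, O. Regev, R. Saket, Tight hardness of the non-commutative Grothendieck problem, Theory Comput. 13 (2017), article 15.

[7] M. Charikar, A. Wirth, Maximizing quadratic programs: extending Grothendieck's inequality, in: Proc. FOCS, 2004, pp. 54–60.

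[8] C. Fraikin, Yu. Nesterov, P. Van Dooren, A gradient-type algorithm optimizing the coupling between matrices, Linear Algebra Appl. 429 (2008) 1229–1242.

[9] C. Fraikin, Yu. Nesterov, P. Van Dooren, Optimizing the coupling between two isometric projections of matrices, SIAM J. Matrix Anal. Appl. 30 (2008) 324–345.

[10] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, ACM Trans. Algorithms 12 (2016), article 6.

[11] S. Khot, Hardness results for coloring 3-colorable 3-uniform hypergraphs, in: Proc. FOCS, 2002, pp. 23–32.

[12] A. Lubotzky, Discrete Groups, Expanding Graphs and Invariant Measures, Birkhäuser, Basel, 1994.

[13] A. Nemirovski, Sums of random symmetric matrices and quadratic optimization under orthogonality constraints, Math. Program. 109 (2007) 283–317.

[14] A. Nemirovski, C. Roos, T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, Math. Program. 86 (1999) 463–473.

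[15] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.

[16] A.M.-C. So, Moment inequalities for sums of random matrices and their applications in optimization, Math. Program. 130 (2011) 125–151.

[17] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[18] K. Varadarajan, S. Venkatesh, Y. Ye, J. Zhang, Approximating the radii of point sets, SIAM J. Comput. 36 (2007) 1764–1776.

[19] Nonsymmetric orthogonal trace optimization: strong NP-hardness and a sharp two-thirds range guarantee, preprint, arXiv:2612.46844.
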